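# The Price of Clipping: Black-Box Bounds for Local Sample Reuse on the GRPO Surrogate

Claude

*Autonomous unpublished manuscript*

## Abstract

Recursive gradient estimators save samples by evaluating each one at nearby parameters. The SERPO paper argues that these estimators conflict with the clipped objective of GRPO, but proves no lower bound. We determine the cost of this conflict. We study the clipped surrogate of a fixed behavior policy under black-box access, assuming bounded advantages and smooth likelihood ratios that do not concentrate at the clipping threshold. The task is to reach gradient norm $\varepsilon$ without falling more than a fixed tolerance below the initial value.

Suppose each rollout group is reused only within distance $r>0$, and ratio values are read only within distance $s$ of the threshold. We prove that the dimension-free complexity is $\Theta(\varepsilon^{-3}/\sqrt{r+s})$ evaluations whenever $\varepsilon^2\log(1/\varepsilon)\le r+s\le\log^{-4}(1/\varepsilon)$. For hard-clipped gradients and the $O(\varepsilon)$ drift that SERPO prescribes, clipping therefore raises the cost from $\varepsilon^{-3}$ to at least order $\varepsilon^{-3.5}$. The lower bound holds on GRPO instances with two outputs and any group size of at least two. We also give an estimator that reads the ratios and needs $O(\varepsilon^{-3}\log(1/\varepsilon))$ evaluations at every positive reuse radius, which is optimal up to the logarithm.

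## 1 Introduction

Proximal Policy Optimization (PPO; Schulman et al., 2017) and Group Relative Policy Optimization (GRPO; Shao et al., 2024) improve a policy by ascending a clipped surrogate. Rollouts are expensive, so it is natural to combine this surrogate with variance reduction. For smooth sample losses, recursive estimators such as SARAH, SPIDER and STORM lower the cost of reaching gradient norm $\varepsilon$ from $\varepsilon^{-4}$ to $\varepsilon^{-3}$ (Nguyen et al., 2017; Fang et al., 2018; Cutkosky and Orabona, 2019). Arbitrarily local reuse is enough, since Hessian-vector products attain the same rate (Shen et al., 2019; Arjevani et al., 2020).

Clipping makes the sample gradient discontinuous. The SERPO paper (Anonymous) holds that standard recursion cannot be combined with the clipped objective, and proposes an anchored estimator instead. That estimator evaluates each group's clipped gradient twice and discards the group once the parameters have moved a short distance. This raises the question of how much any method of this kind can gain.

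Existing theory does not answer it. Analyses of PPO-Clip give upper bounds for particular updates (Jin et al., 2024; Doering et al., 2026). Arjevani et al. (2023) prove lower bounds of $\varepsilon^{-4}$ under bounded variance and $\varepsilon^{-3}$ under mean-squared smoothness. Paczolay et al. (2026) transfer both to a black-box policy model with parameter-dependent rewards. Chen et al. (2026) prove $\tilde\Omega(\varepsilon^{-3})$ for smooth losses under unlimited reuse. None of these results separates a clipped objective from its unclipped version, or depends on how far a sample is carried.

Under the regularity and margin assumptions of Section 4.1, we make three contributions.

- **A lower bound caused by clipping.** A black-box method that uses hard-clipped gradients and reuses each group within distance $O(\varepsilon)$ needs $\Omega(\varepsilon^{-3.5})$ groups. This remains true if it makes $e^{1/\varepsilon}$ gradient evaluations, or softens the clip over a width $O(\varepsilon)$.
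- **A tight trade-off.** The reuse radius $r$ and the visible width $s$ enter the complexity only through $r+s$. Our bounds match up to constants in the range stated in the abstract.
- **An estimator that removes the polynomial loss.** Splitting the clip into bands, each with its own momentum, gives $O(\varepsilon^{-3}\log(1/\varepsilon))$ evaluations at every $r>0$.

These results concern the surrogate with the behavior policy held fixed, which is the objective in SERPO's incompatibility claim (its Eq. 2 and Section 2.2). SERPO's convergence theorem instead concerns expected reward with a refreshed behavior policy. Its $O(\epsilon^{-2.5})$ bound is for squared gradient norm $\epsilon$, and reads $O(\varepsilon^{-5})$ in our convention.

## 2 Preliminaries

### 2.1 Formulation of GRPO

Let the behavior policy be $\pi_0$, with parameter $0\in\mathbb R^d$, and fix a clip range $\kappa\in(0,1/2]$. A *group* $\xi$ consists of a random prompt $q$, independent outputs $o_1,\dots,o_G\sim\pi_0(\cdot|q)$ with $G\ge2$, and their advantages $A_j$. Write $\rho_j(\theta)=\pi_\theta(o_j|q)/\pi_0(o_j|q)$. The surrogate is

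$$\Phi(\theta)=\mathbb E\,\frac1G\sum_{j=1}^G\min\{\rho_jA_j,\ \mathrm{clip}(\rho_j,1-\kappa,1+\kappa)A_j\}.\tag{1}$$

Define the *margin* $\mu_j(\theta)=\kappa-\mathrm{sgn}(A_j)(\rho_j(\theta)-1)$, with $\mathrm{sgn}(0)=0$. The $j$th summand of (1) equals $A_j+|A_j|\min\{\kappa-\mu_j,\kappa\}$. The clipped gradient is therefore

$$g(\theta;\xi)=\frac1G\sum_jA_j\nabla\rho_j(\theta)\,\mathbf 1\{\mu_j(\theta)>0\}.\tag{2}$$

We call $\theta$ an **$\varepsilon$-solution** if

$$\|\nabla\Phi(\theta)\|\le\varepsilon\qquad\text{and}\qquad\Phi(\theta)\ge\Phi(0)-\kappa/1000.$$

The second condition excludes flat regions well below the starting policy.

### 2.2 Recursive Variance Reduction and Local Reuse

An algorithm may be randomized and adaptive. It accesses the instance through two operations.

1. **Draw.** It names a ball of radius $r_i$ in parameter space and receives an opaque handle to a fresh group.
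2. **Evaluate.** It picks a stored group and a point $\theta$ in that group's ball. For each $j$ it receives $A_j$, $\nabla\rho_j(\theta)$ and the clip mask $\mathbf 1\{\mu_j(\theta)>0\}$. It also receives $\mu_j(\theta)$ if $|\mu_j(\theta)|\le s$.

We call $s$ the *visible width*. The algorithm has *reuse radius* $r$ if every $r_i\le r$. Ball centers and the final output are unrestricted.

A method built from (2) has $s=0$, and a method that smooths the mask over $[-s,s]$ has width $s$. The usual recursion adds a batch mean of $g(\theta_t;\xi)-g(\theta_{t-1};\xi)$ to its estimate, so its radius is its step length. SERPO's radius is at most the drift during one inner loop.

## 3 Algorithm

A response far from the threshold keeps its mask for many steps, so its gradient can be averaged over a long period. A response near the threshold changes its mask quickly, but such responses are rare. We therefore give each range of margins its own averaging time.

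Fix a step length $h$ and a width $s\in(0,1]$. Put $s_l=2^{-l}s$, and let $\Lambda\ge0$ be the first index with $s_\Lambda\le h$. With $\mathrm{ramp}(u)=\min\{1,\max\{0,u\}\}$, define

$$w_0(\mu)=\mathrm{ramp}(\mu/s),\qquad w_l(\mu)=\mathrm{ramp}(\mu/s_l)-\mathrm{ramp}(\mu/s_{l-1})\quad(1\le l\le\Lambda).$$

Let $g^l$ be (2) with the mask replaced by $w_l(\mu_j)$. One evaluation of width $s$ determines every $g^l$. The momentum parameters are

$$a_0=\min\{1,h/\sqrt s\},\qquad a_l=h/(2s_l)\le1\quad(1\le l\le\Lambda).$$

**Algorithm 1: Banded recursion**

**Input:** $r,s,h,T$ and batch sizes $B_0,B$.

Set $m=\lceil h/\min\{r,s\}\rceil$ and $\theta_0=0$. Let $v_0^l$ be the mean of $g^l(0;\xi)$ over $B_0$ groups. For $t=1,\dots,T-1$:

1. Set $v_{t-1}=\sum_lv^l_{t-1}$ and $\theta_t=\theta_{t-1}+h\,v_{t-1}/\|v_{t-1}\|$, with $0/0=0$.
2. Split $[\theta_{t-1},\theta_t]$ into $m$ equal pieces. For each of $B$ fresh groups, choose an independent uniform piece $[z,z']$. Let $d^l_t$ be the batch mean of $m\,(g^l(z';\xi)-g^l(z;\xi))$.
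3. Let $\hat g^l_t$ be the mean of $g^l(\theta_t;\xi)$ over $B$ further fresh groups.
4. For every $l$, set $v^l_t=(1-a_l)(v^l_{t-1}+d^l_t)+a_l\hat g^l_t$.

**Return** a uniformly random iterate.

Step 4 is the STORM update, and Step 2 is a finite-difference form of the path sampling of Shen et al. (2019). Telescoping over resolutions is the idea behind multilevel Monte Carlo (Giles, 2008). Here all bands share the same groups, and their errors turn out to be nearly uncorrelated. This is why only one logarithm appears in the cost.

## 4 Theoretical Analysis

### 4.1 Theoretical Assumptions

Fix $M\ge1/\kappa$.

**Assumption 4.1 (Regularity).** Almost surely, $|A_j|\le M$, $\|\nabla\rho_j\|\le M$, and $\nabla\rho_j$ is $M$-Lipschitz.

Under this assumption the unclipped sample losses are smooth, so any additional cost is due to the clip.

**Assumption 4.2 (Margin).** For all $\theta$, $j$ and $u>0$, we have $\Pr(|\mu_j(\theta)|\le u)\le Mu$.

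This is a margin condition in the style of Mammen and Tsybakov (1999). It makes $\Phi$ smooth (Lemma A.1).

An *instance* is a GRPO problem, in any dimension, that satisfies both assumptions. Below, $c$ and $C$ denote positive constants depending only on $\kappa$ and $M$. We assume $\varepsilon\le c$ throughout.

### 4.2 Convergence Analysis

**Theorem 4.3 (Upper Bounds).** *Let $r\in(0,1]$. On every instance, each of the following algorithms has reuse radius $r$ and returns an $\varepsilon$-solution with probability at least $3/4$.*

*(a) For $s\in(0,1]$, Algorithm 1 with suitable parameters, using at most*

$$C\varepsilon^{-3}\Big(\frac1{\sqrt{s+\varepsilon^2}}+\log\frac1\varepsilon\Big)\ \text{evaluations.}$$

*(b) For $s=0$, a recursion on checkpoints, using at most*

$$C\varepsilon^{-3}\Big(\frac1{\sqrt{r+\varepsilon^2}}+\log^2\frac1\varepsilon\Big)\ \text{evaluations.}$$

The proof is in Appendix B. Part (b) combines STORM with the binary-tree estimator used by Arora et al. (2023) and Chen et al. (2026). We include it to show that the next theorem is tight in $r$.

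### 4.3 Sample Complexity Analysis

**Theorem 4.4 (Lower Bounds).** *There is $M_0(\kappa)$ such that the following holds for every $M\ge M_0(\kappa)$ and $G\ge2$. Suppose an algorithm makes at most $N$ evaluations and returns an $\varepsilon$-solution with probability at least $1/2$ on every instance.*

*(a) Suppose it has visible width $s$, draws at most $n$ groups, and satisfies $\mathbb E\sum_ir_i\le rn$ on every instance. If $r+s\le1$ and $\varepsilon^2\log(N/\varepsilon)\le c$, then*

$$n\ \ge\ \frac{c}{\varepsilon^3\sqrt{r+s+\varepsilon^2\log(N/\varepsilon)}}.\tag{3}$$

*(b) With no restriction on radius or width, $N\ge c\,\varepsilon^{-3}$.*

*The hard instances have two outputs, rewards $\pm1$, leave-one-out advantages, and dimension $O(\varepsilon^{-2}\log(N/\varepsilon))$.*

Their output probabilities stay in $[1/8,7/8]$, so they also satisfy SERPO's Assumptions 4.1–4.3.

The proof is in Appendix C. It places about $1/(\varepsilon\lambda)$ hidden vectors along a line, each in a cell of width about $\lambda$. A deterministic lock forces the algorithm to find them. Each vector is encoded in the correlation between a prompt's gradient and the place where that prompt becomes clipped.

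A group whose clipping point goes unseen supplies an $O(\varepsilon^2)$ fraction of the information in one vector. A group whose clipping point is seen supplies $O(\varepsilon^2/\lambda^2)$, but this happens with probability $O(r+s)$. Taking $\lambda\approx\sqrt{r+s}$ balances the two contributions.

The lock descends from the chains of Carmon et al. (2020) and Arjevani et al. (2023). Chen et al. (2026) also use a chain of hidden sign vectors with stagewise entropy bounds. To our knowledge, the encoding through clipping locations is new.

**Corollary 4.5 (Tight Complexity).** *Let $M\ge M_0(\kappa)$ and $r>0$, and suppose $\varepsilon^2\log(1/\varepsilon)\le r+s\le\log^{-4}(1/\varepsilon)$. Among algorithms with reuse radius $r$ and visible width $s$, the number of evaluations needed to find an $\varepsilon$-solution with probability $1/2$ on every instance is*

$$\Theta\big(\varepsilon^{-3}/\sqrt{r+s}\,\big).$$

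*Proof.* For the upper bound, use Theorem 4.3(a) if $s\ge r$ and 4.3(b) otherwise. For the lower bound we may assume $N\le\varepsilon^{-4}$. Discard groups that are never evaluated and apply (3) with $n=N$. ∎

**Consequence for SERPO and standard recursion.** Run SERPO's update on (1), with a fresh batch from $\pi_0$ in each outer iteration. Its direction is an average of clipped gradients, so it has norm at most $M^2$. Its reuse radius is therefore at most $M^2\tilde\eta$, where $\tilde\eta$ is the cumulative inner step size. SERPO's analysis prescribes $\tilde\eta=O(\varepsilon)$. By (3), no method using these gradients within that drift succeeds with $o(\varepsilon^{-3.5})$ groups, even with $e^{1/\varepsilon}$ evaluations. The same holds for SARAH, SPIDER and STORM with steps of length $O(\varepsilon)$.

| Objective and feedback | Reuse radius | Evaluations |
|---|---|---|
| Unclipped (known) | any $r>0$ | $O(\varepsilon^{-3})$ |
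| Clipped, $s=0$ | $0<r\le\varepsilon^2$ | $\tilde\Theta(\varepsilon^{-4})$ |
| Clipped, $s\le\varepsilon$ | $r=\varepsilon$ | $\Theta(\varepsilon^{-3.5})$ |
| Clipped, $s=1$ | any $r>0$ | $\Omega(\varepsilon^{-3})$ and $O(\varepsilon^{-3}\log\frac1\varepsilon)$ |

## 5 Conclusion

On the fixed-policy GRPO surrogate, clipping imposes a polynomial cost on black-box methods that reuse samples locally and read only gradients and masks. Under our assumptions there are two ways to remove that cost, up to logarithms. A method can carry its samples farther, or it can use the distance from each ratio to the threshold. The second option is compatible with short inner loops, and GRPO already computes the required ratios.

## Limitations

**Objective.** We do not prove a lower bound for expected reward when the behavior policy is refreshed. Our lower bounds also use the value condition in the definition of an $\varepsilon$-solution.

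**Model.** The hard instances are high-dimensional and have a continuous prompt distribution. The algorithm cannot inspect the prompts or the policy's code. Assumption 4.2 can fail for a finite dataset.

**Remaining gaps.** Outside the range of Corollary 4.5, the bounds differ by logarithmic factors. We report no experiments.

## References

Anonymous. SERPO: Sample-efficient recursive policy optimization for large language models. ACL submission.

Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, A. Sekhari, and K. Sridharan. 2020. Second-order information in non-convex stochastic optimization: Power and limitations. *COLT*.

Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, and B. Woodworth. 2023. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*.

R. Arora, R. Bassily, T. González, C. Guzmán, M. Menart, and E. Ullah. 2023. Faster rates of convergence to stationary points in differentially private optimization. *ICML*.

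Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. 2020. Lower bounds for finding stationary points I. *Mathematical Programming*.

Q. Chen, W. Wu, H. Zhang, C. Zhang, C. Zheng, C. Fang, H. Li, and Z. Lin. 2026. Matching complexity for second-order stationary point with sample reuse. arXiv:2610.16832.

A. Cutkosky and F. Orabona. 2019. Momentum-based variance reduction in non-convex SGD. *NeurIPS*.

L. Doering, D. Schmidt, M. Melcher, S. Kassing, B. Wille, T. Aach, and S. Weissmann. 2026. Towards convergence of PPO: An approximate ascent approach. arXiv:2602.03386.

C. Fang, C. J. Li, Z. Lin, and T. Zhang. 2018. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*.

M. Giles. 2008. Multilevel Monte Carlo path simulation. *Operations Research*.

R. Jin, S. Li, and B. Wang. 2024. On stationary point convergence of PPO-Clip. *ICLR*.

E. Mammen and A. Tsybakov. 1999. Smooth discrimination analysis. *Annals of Statistics*.

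L. Nguyen, J. Liu, K. Scheinberg, and M. Takáč. 2017. SARAH: A novel method for machine learning problems using stochastic recursive gradient. *ICML*.

G. Paczolay, M. Papini, A. M. Metelli, I. Harmati, and M. Restelli. 2026. Sample complexity of variance-reduced policy gradient: Weaker assumptions and lower bounds. arXiv:2610.03165.

J. Schulman, F. Wolski, P. Dhariwal, A. Radford, and O. Klimov. 2017. Proximal policy optimization algorithms. arXiv:1707.06347.

Z. Shao et al. 2024. DeepSeekMath: Pushing the limits of mathematical reasoning in open language models. arXiv:2402.03300.

Z. Shen, A. Ribeiro, H. Hassani, H. Qian, and C. Mi. 2019. Hessian aided policy gradient. *ICML*.

## A Lemmas

**Lemma A.1 (Smoothness).** *Put $L=M^2+M^4$. On every instance, $\nabla\Phi=\mathbb Eg$ is $L$-Lipschitz, $\Phi\le\Phi(0)+M\kappa$, and*

$$\mathbb E\|g(\theta;\xi)-g(\theta';\xi)\|^2\le2M^2L\|\theta-\theta'\|.$$

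*Proof.* The sample objective is $M^2$-Lipschitz. By Assumption 4.2 it is almost surely differentiable at each fixed $\theta$, so dominated convergence gives $\nabla\Phi=\mathbb Eg$.

Let $\delta=\|\theta-\theta'\|$. The $j$th mask can differ at the two points only if $|\mu_j(\theta)|\le M\delta$, which has probability at most $M^2\delta$. Hence $\mathbb E\|g(\theta)-g(\theta')\|\le L\delta$. This gives smoothness, and the second-moment bound follows from $\|g\|\le M^2$. Finally, each summand of (1) is at most $A_j+M\kappa$. ∎

**Lemma A.2 (Ascent).** *Let $h=10^{-6}\varepsilon/(ML)$ and $T=\lceil10M\kappa/(h\varepsilon)\rceil$. Suppose $\theta_0=0$, $\theta_{t+1}=\theta_t+hv_t/\|v_t\|$, and $\mathbb E\|v_t-\nabla\Phi(\theta_t)\|\le2Lh$ for $t<T$. Then a uniform choice $\hat\theta$ from $\theta_0,\dots,\theta_{T-1}$ is an $\varepsilon$-solution with probability at least $3/4$.*

*Proof.* Smoothness gives

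$$\Phi(\theta_{t+1})\ge\Phi(\theta_t)+h\|\nabla\Phi(\theta_t)\|-2h\|v_t-\nabla\Phi(\theta_t)\|-Lh^2/2.$$

The subtracted terms have total mean at most $5Lh^2$ per step. Summing yields

$$\mathbb E\|\nabla\Phi(\hat\theta)\|\le\varepsilon/10+5Lh\le0.11\,\varepsilon,\qquad\mathbb E(\Phi(0)-\Phi(\hat\theta))_+\le5Lh^2T\le10^{-4}\kappa.$$

By Markov's inequality, the failure probability is at most $0.21$. ∎

**Lemma A.3 (Guessing).** *If $u$ is uniform on $\{\pm k^{-1/2}\}^k$ and $y\in\mathbb R^k$ is fixed, then $\Pr(\|y-u\|<1/2)\le e^{-3k/8}$.*

*Proof.* The event implies $y\ne0$ and $\langle u,y/\|y\|\rangle>\sqrt3/2$. Apply Hoeffding's inequality. ∎

## B Proof of Theorem 4.3

Take $h$ and $T$ from Lemma A.2, so that $h=\Theta(\varepsilon)$ and $T=\Theta(h^{-2})$.

### B.1 Part (a)

Every piece in Step 2 has length at most $\min\{r,s\}$, so the reuse radius is $r$. The weights $w_l$ are nonnegative and sum to $\mathrm{ramp}(\mu/s_\Lambda)$. By Assumption 4.2,

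$$\Big\|\sum_l\mathbb E_\xi g^l(\theta;\xi)-\nabla\Phi(\theta)\Big\|\le M^3s_\Lambda\le Lh.$$

Put $E^l_t=v^l_t-\mathbb E_\xi g^l(\theta_t;\xi)$. By Lemma A.2, it suffices to prove $\mathbb E\|\sum_lE^l_t\|^2\le h^2$.

The pieces telescope, so $d^l_t$ is conditionally unbiased for $\mathbb E_\xi[g^l(\theta_t;\xi)-g^l(\theta_{t-1};\xi)]$. Let $\zeta^l_t$ be $(1-a_l)d^l_t+a_l\hat g^l_t$ minus its conditional mean. Then

$$E^l_t=(1-a_l)^tE^l_0+\sum_{i=1}^t(1-a_l)^{t-i}\zeta^l_i,\tag{4}$$

and terms from different times are uncorrelated. We bound three contributions to the second moment of $\sum_lE_t^l$.

**Initial batch.** The vector $\sum_l(1-a_l)^tg^l(0;\xi)$ has norm at most $M^2$. The initial terms therefore contribute at most $C/B_0$.

**Band zero.** In Step 2, the scaled difference for response $j$ has norm at most

$$Ch+C(h/s)\,\mathbf 1\{|\mu_j(z)|\le(1+M)s\}.$$

Its second moment is at most $Ch^2/s$, and the same holds for the group average. Either $a_0^2=h^2/s$ or $a_0=1$. In both cases $\mathbb E\|\zeta_i^0\|^2\le Ca_0^2/B$. By (4), this band contributes at most $Ca_0/B$.

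**The other bands.** For $l\ge1$, the weight $w_l$ is $1/s_l$-Lipschitz and supported on $[0,2s_l]$, and $h<2s_l$. The scaled difference for response $j$ thus has norm at most $Ca_l\mathbf 1\{|\mu_j(z)|\le Cs_l\}$. The same bound, with $\theta_t$ in place of $z$, holds for its term in $a_lg^l(\theta_t;\xi)$.

Each of these vectors has norm at most $Ca_l$ and mean norm at most $Ca_ls_l\le Ch$. For $1\le l\le l'$, use the first bound for band $l$ and the second for band $l'$. Independence of the groups gives

$$|\mathbb E\langle\zeta^l_i,\zeta^{l'}_i\rangle|\le Ca_lh/B.$$

Since $\sum_{i\ge0}(1-a_l)^i(1-a_{l'})^i\le1/a_{l'}$, these bands together contribute at most

$$\frac{Ch}B\sum_{1\le l\le l'\le\Lambda}2^{l-l'}\le\frac{Ch\Lambda}B.$$

Take $B_0=\lceil C/h^2\rceil$ and $B=\lceil C(a_0+h\Lambda)/h^2\rceil$. The error bound then holds, and the number of evaluations is

$$B_0+3(T-1)B\le Ch^{-3}\big(\min\{h^{-1},s^{-1/2}\}+\Lambda\big).\qquad∎$$

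### B.2 Part (b)

Use the same normalized steps. Let $\ell\ge0$ be the largest integer with $\delta:=2^\ell h\le\max\{r,h\}$. Call the multiples of $2^\ell$ *checkpoints*.

Initialize with $B_0$ groups. From each checkpoint to the next, apply Steps 2–4 to the single field $g$, with $m=\lceil\delta/r\rceil$ and $a=\min\{1,\delta/\sqrt r\}$. Since $\delta>r/2$, we have $m\le2\delta/r$. By Lemma A.1, a scaled difference has second moment at most $Cm\delta\le C\delta^2/r$.

As for band zero, the mean squared error at checkpoints is at most $C/B_0+Ca/B$. This is at most $h^2/2$ for $B_0=\lceil C/h^2\rceil$ and $B=\lceil Ca/h^2\rceil$. The checkpoints cost at most

$$B_0+3(Th/\delta)B\le Ch^{-3}\min\{h^{-1},r^{-1/2}\}.$$

For any other $t$, let $2^j$ be the largest power of two dividing $t$, so that $j<\ell$. Obtain $v_t$ by adding to $v_{t-2^j}$ the mean of $g(\theta_t;\xi)-g(\theta_{t-2^j};\xi)$ over $\lceil C2^j\ell/h\rceil$ fresh groups. These two points are within distance $r$.

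By Lemma A.1, each such increment has a conditionally centered error of variance at most $h^2/(2\ell)$. At most $\ell$ increments separate $t$ from a checkpoint, so the total mean squared error is at most $h^2$. Each $j$ occurs at most $T/2^j$ times, so the increments cost at most $CT\ell^2/h$. Lemma A.2 completes the proof. ∎

## C Proof of Theorem 4.4

The letters $h,T,m$ are redefined in this appendix. Fix two $C^\infty$ functions with values in $[0,1]$:

- $\beta$ is even, equals $1$ on $[-\frac12,\frac12]$, vanishes outside $(-1,1)$, and has $\beta'<0$ on $(\frac12,1)$.
- $\phi$ equals $0$ on $(-\infty,-1]$, equals $1$ on $[1,\infty)$, and has $\phi'>0$ on $(-1,1)$.

Put $\Psi(z)=z\beta(z)$, $C_1=\sup|\Psi'|^2$ and $C_2=1+C_1+2\sup|\beta'|$.

### C.1 The Lock

Write $\theta=(\tau,y,x_1,\dots,x_T)$, where $\tau\in\mathbb R$ and $y,x_t\in\mathbb R^k$. Let $V\subset\{1,\dots,T\}$ have elements at least $3$ apart. The hidden vectors $e_t$ ($1\le t\le T$) and $u_t$ ($t\in V$) are independent and uniform on $\{\pm k^{-1/2}\}^k$. Set

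$$\chi_t=\beta(2\|x_t-e_t\|),\qquad\alpha_t=\exp(-\|x_t-e_t\|^2),\qquad\gamma_t=\beta(2\|y-u_t\|).$$

By convention $\chi_0=1$, $\chi_{T+1}=0$, and $\gamma_t=1$ for $t\notin V$. With $\mathbb B$ the unit ball, define

$$\begin{aligned}K={}&-\sqrt{1+\tau^2}-\tfrac12\|y\|^2-\tfrac12\sum_{t=1}^T\mathrm{dist}(x_t,\mathbb B)^2\\&+\sum_{t=0}^T\chi_t\big(1+W\phi(\tau-t)\big)+\sum_{t=1}^T\alpha_t\big(\chi_{t+1}+\gamma_t\chi_{t-1}\beta(\tau-t)\big).\end{aligned}$$

Here $W$ is a constant with $\frac W2\min_{|z|\le1/2}\phi'(z)\ge2+2\sup|\beta'|$.

We have $K(0)=W\phi(0)\ge0$ and $K\le C_KT$ for an absolute constant $C_K$. The gradient of $K$ is Lipschitz with an absolute constant. This is clear for the first line. In the second line, the Hessian in $x$ is block tridiagonal with bounded blocks. At any point, at most two terms of each sum have nonzero derivatives involving $\tau$ or $y$.

**Lemma C.1.** *There is an absolute constant $\eta>0$ with the following property. Let $\bar P(\tau,y)$ be smooth with $\|\nabla_y\bar P\|\le C_1$. Suppose that, whenever $\|y\|\le C_2$,*

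$$|\partial_\tau\bar P|\le\tfrac1{10},\qquad\text{and}\qquad\nabla_y\bar P=u_t\ \text{ if }t\in V,\ |\tau-t|\le1.$$

*Then $\|\nabla(K+\bar P)\|\le\eta$ implies $\chi_T>0$.*

*Proof.* We choose a small absolute $\nu<1/2$, and then a small $\eta\le1/10$. Suppose the gradient has norm at most $\eta$ and $\chi_T=0$.

*The $x$ variables.* Let $D_t=\|x_t-e_t\|$. If $D_t>0$, every term of $K$ has a nonnegative derivative along the unit direction from $x_t$ to $e_t$. Each of these derivatives is therefore at most $\eta$. This has three consequences.

- The distance penalty contributes at least $(D_t-2)_+^2/D_t$, so $D_t\le3$.
- The term $\chi_t$ contributes at least $2|\beta'(2D_t)|$. For small $\eta$, this forces $\chi_t\le\nu$ or $\chi_t\ge1-\nu$.
- If $\chi_t\le\nu$, then $1/4\le D_t\le3$. For small $\eta$, the $\alpha_t$ term then gives

$$\chi_{t+1}+\gamma_t\chi_{t-1}\beta(\tau-t)<1/2.\tag{5}$$

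If $D_t=0$ then $\chi_t=1$. It follows that the indices with $\chi_t\ge1-\nu$ form a prefix $\{0,\dots,t^*\}$ with $t^*<T$, and all later indices have $\chi_t\le\nu$.

*The $y$ variable.* We have

$$\nabla_y(K+\bar P)=-y+\nabla_y\bar P+\sum_{t\in V}\alpha_t\chi_{t-1}\beta(\tau-t)\nabla\gamma_t.\tag{6}$$

At most one summand is nonzero, so $\|y\|\le C_2$. Hence $|\partial_\tau K|\le1/5$.

*The $\tau$ variable.* We have

$$\partial_\tau K=-\frac{\tau}{\sqrt{1+\tau^2}}+W\sum_{t\ge0}\chi_t\phi'(\tau-t)+\sum_{t\ge1}\alpha_t\gamma_t\chi_{t-1}\beta'(\tau-t).$$

If $\tau\le-1/2$, both sums are nonnegative and $\partial_\tau K\ge1/\sqrt5$. If $-1/2\le\tau\le t^*+1/2$, the choice of $W$ gives $\partial_\tau K\ge1$. If $\tau\ge t^*+1$, every positive summand has a factor $\chi\le\nu$, so $\partial_\tau K\le-1/2$ for small $\nu$. All three cases are impossible.

Thus $t=t^*+1$ satisfies $|\tau-t|<1/2$, and $\beta(\tau-t)=1$. If $t\in V$, then (6) equals $(1+\omega)(u_t-y)$ for some $\omega\ge0$, so $\|y-u_t\|\le\eta$. Hence $\gamma_t=1$ whether or not $t\in V$. This contradicts (5). ∎

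### C.2 The Hidden Signal

Set

$$h=\frac{400\,\varepsilon}{\kappa\eta},\qquad T=\Big\lfloor\frac1{C_Kh^2}\Big\rfloor,\qquad k=\lceil8\log(4(N+1)T)\rceil.$$

For part (a), take $\lambda=\frac18\sqrt{r+s}+C_3h\sqrt k$, where $C_3$ is a large absolute constant. For part (b), we may assume $N\le\varepsilon^{-3}$, and we take $\lambda=1/4$. In both cases the hypotheses give $C_3h\sqrt k\le\lambda\le1/4$.

Choose $V$ so that the *cells* $I_t=[ht-\lambda,ht+\lambda]$, $t\in V$, are disjoint and each lies in $[20m-1,20m+1]$ for some integer $m\ge1$. Since $hT\ge c/h$, we can arrange

$$|V|\ge c/(h\lambda).\tag{7}$$

Define a curve in $\mathbb R^k$ and a scalar function by

$$S(\tau)=h\lambda\sum_{t\in V}\Psi\Big(\frac{\tau-ht}\lambda\Big)u_t,\qquad P(\tau,y)=\frac12\sum_{i=1}^k\big[S_i(\tau+\Psi(y_i))-S_i(\tau-\Psi(y_i))\big].$$

Then $|P|\le h\lambda\sqrt k\le1/10$ and $\|\nabla_yP\|\le C_1h$. If $\|y\|\le C_2h$, then for large $C_3$,

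$$|\partial_\tau P|\le\sum_i|y_i|\sup|S_i''|\le C_2\sup|\Psi''|\,h^2/\lambda\le h/10.$$

If also $|\tau-ht|\le h$ with $t\in V$, all the arguments $\tau\pm\Psi(y_i)=\tau\pm y_i$ lie within $\lambda/2$ of $ht$. There $S'=hu_t$, so $\nabla_yP=hu_t$. Thus $\bar P(\theta)=h^{-2}P(h\theta)$ satisfies the hypotheses of Lemma C.1.

To make the lock bounded, fix a smooth nondecreasing $\Gamma\ge-2$ that is constant on $(-\infty,-2]$ and is the identity on $[-1,\infty)$. Put

$$K_h(\theta)=h^2K(\theta/h),\qquad\tilde K=\Gamma(K_h)\in[-2,1].$$

Since $K_h\le1$ and $\nabla K_h$ is Lipschitz, we have $\|\nabla K_h\|^2\le C(1-K_h)$. This is bounded on $\{K_h>-3\}$, so $\nabla\tilde K$ is bounded and Lipschitz with absolute constants.

### C.3 The GRPO Instance

The outputs are $\pm1$, and the reward equals the output. Each prompt $q$ has a function $p_q$ with $p_q(0)=0$, and

$$\pi_\theta(\pm1|q)=\frac{1\pm p_q(\theta)}2.$$

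Under $\pi_0$, the outputs are uniform and independent of the prompt. The leave-one-out advantage $A_j=o_j-\frac1{G-1}\sum_{i\ne j}o_i$ is zero or has the sign of $o_j$. Hence $\mathbb EA_j=0$ and $\mathbb E|A_j|=\mathbb E\,o_jA_j=1$. Whenever $A_j\ne0$, the margin is $\kappa-p_q$. It follows that

$$\Phi(\theta)=\mathbb E_q\min\{p_q(\theta),\kappa\}.$$

**Signal prompts.** With probability $1/10$, the prompt is $q=(b,Z_1,Z_2,\dots)$. The offset $b$ is uniform on $[-10,10]$. Given $b$, the $Z_m$ are independent signed coordinate vectors in $\mathbb R^k$, with

$$\Pr(Z_m=Z\mid b)=\frac1{2k}\Big(1-20k\,\langle Z,S''(20m+b)\rangle\Big).\tag{8}$$

The term subtracted from $1$ is odd in $Z$. For large $C_3$, its absolute value is at most $20\sup|\Psi''|\sqrt k\,h/\lambda\le1/2$. So (8) is a probability distribution. That term also integrates to zero in $b$, so each $Z_m$ has a uniform marginal. Define

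$$X=\sum_{m\ge1}\Big[8\Psi\Big(\frac{\tau-20m}8\Big)+\beta\Big(\frac{\tau-20m}4\Big)\Psi(\langle y,Z_m\rangle)\Big],\qquad p_q=\kappa\,\phi(\tau-1)\Big(1+\frac{X-b}{40}\Big).$$

The summands of $X$ have disjoint supports, so $|X|\le9$ and $0\le p_q\le3\kappa/2$. The first two derivatives of $X$ and $p_q$ are bounded by absolute constants.

We next check the margin condition. If $\phi(\tau-1)\le1/2$, then $p_q\le3\kappa/4$. Otherwise, $p_q(\theta)$ involves at most one $Z_m$, and given that variable $b$ has density at most $3/40$. Then $p_q(\theta)$ has density at most $6/\kappa$. In both cases,

$$\Pr(|p_q(\theta)-\kappa|\le u)\le12u/\kappa.$$

Let $H$ be the mean of $\min\{p_q,\kappa\}$ over signal prompts. Let $H_0$ be the same mean when the $Z_m$ are uniform and independent of $b$. The function $H_0$ involves no hidden vector. Lemma A.1, applied to these unperturbed prompts, shows that its gradient is bounded and Lipschitz.

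**Lemma C.2.** $H-H_0=\kappa P/40$.

*Proof.* For $\tau\le10$ both sides vanish. Otherwise write $\tau=20m+\sigma$ with $m\ge1$ and $|\sigma|\le10$. Then

$$\min\{p_q,\kappa\}=\kappa+\tfrac\kappa{40}\min\{X-b,0\}.$$

Integration by parts gives $\int_X^{10}(X-b)S''(20m+b)\,db=-S(20m+X)$. By (8),

$$H-H_0=\frac\kappa{40}\cdot\frac12\sum_Z\langle Z,S(20m+X_Z)\rangle,$$

where $X_Z$ is the value of $X$ when $Z_m=Z$.

If $|\sigma|\le2$, then $X_Z=\sigma+\Psi(\langle y,Z\rangle)$, which gives the claim. If $2\le|\sigma|\le4$, then $1\le|X_Z|\le9$ and every term vanishes. If $|\sigma|\ge4$, then $X_Z$ does not depend on $Z$ and the terms cancel. In the last two cases $P=0$ as well. ∎

**The lock prompt.** With probability $9/10$, the prompt is a single one with

$$p_q=\frac19\Big(\frac\kappa{40}\big(\tilde K-\tilde K(0)\big)-H_0\Big).$$

Since $0\le H_0\le\kappa$, we have $|p_q|\le\kappa/8$. This prompt therefore has margin at least $7\kappa/8$ everywhere.

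Assumptions 4.1 and 4.2 now hold with a constant $M_0(\kappa)$, and Lemma C.2 gives

$$\Phi=\frac\kappa{400}\big(P+\tilde K-\tilde K(0)\big).$$

At an $\varepsilon$-solution, the value condition and $|P|\le1/10$ imply $\tilde K\ge-1/2$. So $\tilde K=K_h$ nearby, and the gradient condition becomes $\|\nabla(K+\bar P)(\theta/h)\|\le\eta$. By Lemma C.1, **every $\varepsilon$-solution has $\chi_T>0$.** From here on, $\chi_t$ and $\gamma_t$ are evaluated at $\theta/h$.

### C.4 Each Hidden Vector Must Be Found

Let $\mathbb P$ be the law of the run, including the random hidden vectors. For $t\in V$, let $\mathcal E_t$ be the event that some evaluation point has $\gamma_t>0$.

**Lemma C.3.** $\mathbb P(\mathcal E_t)\ge1/4$.

*Proof.* Consider a second run with the same randomness, in which $\gamma_t$ and all $\chi_i$ with $i\ge t$ are replaced by zero in $K$. This run is independent of $(e_i)_{i\ge t}$.

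A nonnegative smooth function has zero gradient wherever it vanishes. So the two runs choose the same points up to and including the first point at which a deleted function is positive.

If the real run succeeds and $\mathcal E_t$ fails, then the second run evaluates or outputs a point with $\chi_i>0$ for some $i\ge t$. By Lemma A.3, this has probability at most $(N+1)Te^{-3k/8}\le1/4$. The real run succeeds with probability at least $1/2$, which proves the claim. ∎

Let $\mathbb Q_t$ be the law of the run when $\gamma_t$ is replaced by zero and the $t$th summand of $S$ is removed from (8). Under $\mathbb Q_t$, the run is independent of $u_t$. Lemma A.3 gives

$$\mathbb Q_t(\mathcal E_t)\le Ne^{-3k/8}\le e^{-k/4}.\tag{9}$$

### C.5 Information in One Group

**Lemma C.4.** *Fix the hidden vectors and a ball of radius $r_i$. There is a summary of the drawn group that, together with the lock prompt's function, determines all width-$s$ feedback on the ball. If $\mathrm{kl}_t$ is the relative entropy of its law under $\mathbb P$ from its law under $\mathbb Q_t$, then*

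$$\sum_{t\in V}\mathrm{kl}_t\le Ckh^2\Big(1+\frac{r_i+s}{\lambda^2}\Big).$$

*Proof.* Include the outputs and the prompt type in the summary. They have the same law under both measures, so it remains to treat signal prompts.

Call $[20m-10,20m+10]$ *period* $m$. Relative to the uniform product law, $(b,Z_m)$ has density $1-\sum_t\delta_t$, where the sum is over cells in period $m$ and

$$\delta_t(b,Z)=20k\,\langle Z,u_t\rangle\,\frac h\lambda\,\Psi''\Big(\frac{20m+b-ht}\lambda\Big).$$

Under $\mathbb Q_t$, the term $\delta_t$ is omitted. The supports are disjoint, so the $\mathbb Q_t$-density equals $1$ wherever $\delta_t\ne0$. Since $|\langle Z,u_t\rangle|=k^{-1/2}$, we have pointwise

$$\sum_t\delta_t^2\le Ckh^2/\lambda^2.\tag{10}$$

We bound relative entropy by $\chi^2$-divergence in three cases.

*Case 1: $r_i\ge1$.* Include $b$, and include $Z_m$ for every period that the ball meets. There are at most $Cr_i$ such periods. By (10), each contributes at most $Ckh^2/\lambda^2$.

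*Case 2: $r_i<1$, and the center has $|\tau-20m|>5$ for all $m\ge1$.* On this ball, $p_q$ does not involve any $Z_m$. Include $b$, which is uniform under both laws.

*Case 3: $r_i<1$, and the center $z$ has $|\tau-20m|\le5$.* On this ball, $X$ and $\nabla p_q$ depend on the prompt only through $Z=Z_m$. Also $\kappa-p_q=\kappa(b-X)/40$. Put

$$b_\pm=X(z)\pm\big(\mathrm{Lip}(X)\,r_i+40s/\kappa\big).$$

Include $Z$. Include $b$ if $b\in[b_-,b_+]$, and otherwise record only which side of the interval it lies on. In the latter event, $\kappa-p_q$ has a known sign and absolute value above $s$ throughout the ball. The summary therefore determines the feedback.

The variable $Z$ is uniform under both laws, so we condition on it. The observed values $b\in[b_-,b_+]$ contribute at most $\frac1{20}\int_{b_-}^{b_+}\delta_t^2\,db$ to the $\chi^2$-divergence. By (10), their total over $t$ is at most $Ckh^2(r_i+s)/\lambda^2$.

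The probability of the event $b<b_-$ differs between the two laws by

$$\Big|\frac1{20}\int_{-\infty}^{b_-}\delta_t\,db\Big|=\sqrt k\,h\,\Big|\Psi'\Big(\frac{20m+b_--ht}\lambda\Big)\Big|.$$

This is nonzero for at most one cell $t$ in period $m$. In that case $|b_-|\le1$, so the event has $\mathbb Q_t$-probability at least $9/20$. Its total contribution is thus at most $Ckh^2$. The event $b>b_+$ is symmetric. ∎

### C.6 Completing the Proof

**Part (a).** For $t\in V$, form a record consisting of the hidden vectors, the algorithm's random seed, and the summaries of all groups drawn before the first evaluation with $\gamma_t>0$. If there is no such evaluation, record all the summaries.

Before that evaluation, the feedback is the same function of the record under $\mathbb P$ and $\mathbb Q_t$. The record also determines whether $\mathcal E_t$ occurs. Let $\mathrm{KL}_t$ be the relative entropy of its law under $\mathbb P$ from its law under $\mathbb Q_t$. Data processing, Lemma C.3 and (9) give

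$$\mathrm{KL}_t\ \ge\ \mathbb P(\mathcal E_t)\log\frac1{\mathbb Q_t(\mathcal E_t)}-\log2\ \ge\ \frac k{16}-\log2\ \ge\ \frac k{32}.\tag{11}$$

By the chain rule, $\mathrm{KL}_t$ is the $\mathbb P$-expected sum of $\mathrm{kl}_t$ over the recorded groups. These terms are nonnegative, so we may extend the sum to all groups. Summing over $t$ and applying Lemma C.4 yields

$$\frac{k|V|}{32}\le Ckh^2\,n\Big(1+\frac{r+s}{\lambda^2}\Big)\le Ckh^2n.$$

By (7), $n\ge c/(h^3\lambda)$, which is (3).

**Part (b).** Use a different record. When a group is drawn, record its outputs, its type, and its offset $b$ if it has one. Record $Z_m$ the first time that group is evaluated in period $m$. Together with the hidden vectors, this determines every ratio and gradient requested.

Given $b$, the $Z_m$ are independent. By (10) with $\lambda=1/4$, each evaluation adds at most $Ckh^2$ to $\sum_t\mathrm{KL}_t$. Inequality (11) still holds, so $k|V|/32\le Ckh^2N$. By (7), $N\ge c\,h^{-3}$, and $h=\Theta(\varepsilon)$ gives the claim. ∎
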